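# Distributed LQG Control with Saturating Actuators: Polynomial-Time Approximation for Stable Bounded-Degree Networks and PSPACE-Hardness for Integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies finite-horizon LQG control of an interconnected system with independent local disturbances. The decision makers share their states with a delay of one step per link, and the actuators obey hard amplitude limits as well as average power budgets. For exponentially stable networks with bounded degree, bounded data and uniformly positive input weights, we construct a randomized distributed controller that meets all constraints. Its cost per state coordinate and time step is within $\varepsilon$ of the optimum over all measurable policies. The design time is nearly linear in the network size and the horizon, cubic in the subsystem dimension, and polynomial in $1/\varepsilon$, with an exponent that depends only on the bounds just listed. The stability margin cannot be dropped: for a grid of integrators with time-varying input gains, noise levels and weights, approximating the optimal cost is PSPACE-hard. For any network with polynomially bounded gains and data, any fixed fraction of the achievable cost reduction can still be obtained, up to a small additive error, in quasi-polynomial time.

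## I. INTRODUCTION

Power grids, traffic systems and other interconnected plants are operated by many local controllers. Each learns about distant events late, and each drives an actuator of limited capability. Optimal design has to respect both restrictions at once.

Information constraints alone can make linear control suboptimal [2]. This does not happen under partial nestedness [3], and explicit solutions are known for state feedback when messages travel as fast as the plant couplings [4]. Linear decisions remain optimal under convex quadratic constraints in expectation [5]. The starting point of this paper is the work of Causevic, Ugo Abara and Hirche [1], who model limited actuation by such constraints and compute the gains offline from dual variables.

A physical actuator, however, limits the value of its input and not only its variance. Under Gaussian noise, no linear law with a nonzero input respects such a limit. The unknown becomes a family of nonlinear functions whose number of arguments grows with the network and the horizon. Existing designs optimize over a chosen class of policies [6]–[8], and convex relaxations bound their suboptimality [9]. Quantized policies are asymptotically optimal [10], but their tables grow exponentially with the dimension. Scenario trees grow exponentially with the horizon [11]. Near-optimal control with size-independent resources is known for unconstrained LQR; see, e.g., [12].

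The main contribution is an efficient approximation of the true optimum under amplitude limits, together with the boundary of such a result.

1. For stable networks of bounded degree with uniformly bounded data and positive input weights, the problem can be approximated in time polynomial in the dimension, the number of decision makers, the horizon and $1/\varepsilon$ (Theorem 1).
2. Approximation is PSPACE-hard if exponential stability is replaced by $A=I$, although the problem remains convex and partially nested (Theorem 2).
3. With only polynomial bounds on gains and data, a weaker guarantee is achievable in quasi-polynomial time (Theorem 3).

We are not aware of an earlier guarantee like the first, even for one decision maker with a high-dimensional plant.

Several ideas are borrowed. Zhang and Jaillet [13] evaluate a first-order method lazily along the realized scenario, which removes the exponential dependence on the horizon in single-agent stochastic programs. Our recursion adapts multilevel Picard approximation [14], which was applied in [15] to discounted Bellman equations with finitely many actions. Here it is applied to the optimality condition of a team, which has one conditional expectation for each decision. Dyer and Stougie [16] proved PSPACE-hardness of multistage stochastic programming using decision-dependent probabilities. These are unavailable with additive noise, so we use the interactive proof of Shamir [17] in the form given by Shen [18]. Approximation by low-degree Hermite expansions is familiar from learning theory [19].

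Section II states the problem and Section III turns it into a fixed-point equation. Section IV constructs the controller. Section V treats networks without a stability margin, and Section VI concludes.

## II. PROBLEM SETTING

Let $\mathcal G$ be a connected undirected graph with $N$ nodes and distances $d_{ij}$. For $k=0,\dots,T-1$, subsystem $i$ obeys

$$
x_i(k+1)=\sum_{j:\,d_{ij}\le1}A_{ij}(k)x_j(k)+B_i(k)u_i(k)+w_i(k+1),\qquad x_i(0)=w_i(0). \tag{1}
$$

States and inputs lie in $\mathbb R^m$, after padding with zeros if necessary. The disturbances $w_i(k)$ are mutually independent, zero-mean and Gaussian, with possibly singular covariances $\Sigma_i(k)$. Dropping the node index denotes stacking. The size of the problem is $n=mN(T+1)$.

The information sets are those of [1]: $\mathcal I_0^i=\{x_i(0)\}$ and

$$
\mathcal I_k^i=\{x_i(k),u_i(k-1)\}\cup\bigcup_{j:\,d_{ij}\le1}\mathcal I_{k-1}^j . \tag{2}
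$$

A controller is *admissible* if $u_i(k)$ is a measurable function of $\mathcal I_k^i$ and of private random numbers, called seeds. With $z(k)=(x(k),u(k))$, the cost is

$$
J=\mathrm E\Big[\sum_{k=0}^{T-1}z(k)^\top Q(k)z(k)+x(T)^\top Q(T)x(T)\Big]. \tag{3}
$$

The weights are positive semidefinite and couple only equal or adjacent nodes.

Let $\alpha$ range over the $mNT$ scalar inputs. These are partitioned into groups $S$, for example the inputs of one subsystem at one time, or of the whole network at one time. The constraints are

$$
|u_\alpha|\le b_\alpha\ \text{ almost surely},\qquad \sum_{\alpha\in S}\mathrm E[u_\alpha^2]\le p_S, \tag{4}
$$

with $b_\alpha\ge0$ and $p_S>0$. The problem is to minimize (3) over admissible controllers satisfying (4). Its value is $J^*$, and $J_0$ is the cost of $u=0$.

The following assumptions involve one constant $K\ge1$.

**Assumption 1 (Bounded data).** The degrees of $\mathcal G$, the limits $b_\alpha$, and the spectral norms of $A(k),B(k),Q(k),\Sigma_i(k)$ are at most $K$. For $k<T$, $Q(k)\succeq\operatorname{diag}(0,I/K)$.

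**Assumption 2 (Stability margin).** For all $k$ and $t$, $\|A(k+t-1)\cdots A(k)\|\le Ke^{-t/K}$.

The letter $C$ denotes constants that depend only on $K$ and may change from line to line. In particular, they do not depend on $m$, $N$ or $T$. Running times count arithmetic operations (including square roots), comparisons and standard Gaussian draws.

A pair $a=(i,k)$ is called a *site*. The distance between $(i,k)$ and $(j,s)$ is $d_{ij}+|k-s|$. The *cone* of $a$ is

$$
\Gamma_a=\{(j,s):s+d_{ij}\le k\}.
$$

The next lemma is the static reduction of [3] for this system.

**Lemma 1 (Equivalent information).** Under an admissible controller, $u_a$ is a function of $w_{\Gamma_a}$ and the seeds. Conversely, every family in which $u_a$ is a function of $w_{\Gamma_a}$ and a private seed is realized by an admissible controller.

*Proof.* Fix the seeds. By (1) and (2), $\mathcal I_k^i$ is determined by $w_i(k)$ and the sets $\mathcal I_{k-1}^j$ with $d_{ij}\le1$. For these $j$ we have $\Gamma_{(j,k-1)}\subset\Gamma_{(i,k)}$, so the first claim follows by induction.

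Conversely, (1) expresses $w_j(s)$ through data in $\mathcal I_s^j$. Moreover $\mathcal I_s^j\subset\mathcal I_k^i$ whenever $(j,s)\in\Gamma_{(i,k)}$. ∎

## III. FIXED-POINT REFORMULATION

### A. Sparse Decomposition of the Cost

Stacking over time and eliminating the state gives

$$
J(u)=J_0+2\,\mathrm E[u^\top Fw]+\mathrm E[u^\top Hu],\qquad H\succeq0. \tag{5}
$$

The blocks of $H$ and $F$ are indexed by sites. A matrix has *range* $r$ if its blocks vanish between sites at distance greater than $r$.

**Lemma 2.** Under Assumptions 1 and 2, $I/K\preceq H\preceq CI$ and $\|F\|\le C$. For each $\delta\in(0,1/2]$ there are matrices $H^\delta,F^\delta$ of range $C\log(1/\delta)$ with

$$
\|H-H^\delta\|\le\delta,\qquad\|F-F^\delta\|\le\delta .
$$

Each of their block rows has at most $\delta^{-C}$ nonzero blocks and can be computed in $m^3\delta^{-C}$ operations.

*Proof.* Define $(Zx)(k+1)=A(k)x(k)$ and $(\mathbf Bu)(k+1)=B(k)u(k)$, both zero at time $0$. Then

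$$
x=\Xi(w+\mathbf Bu),\qquad \Xi=\sum_{t\ge0}Z^t .
$$

Assumption 2 gives $\|Z^t\|\le Ke^{-t/K}$. The matrices $H$ and $F$ are sums of a fixed number of products of fixed length, whose factors are $\Xi$, $\mathbf B$, the weights and their transposes. This gives the upper bounds. The lower bound follows from Assumption 1.

Truncate the series for $\Xi$ after $C\log(1/\delta)$ terms. This changes $H$ and $F$ by at most $\delta$. It gives the stated range because $Z$, $\mathbf B$ and the weights have range at most two. A ball of radius $r\ge1$ contains at most $e^{Cr}$ sites, which gives the remaining claims. ∎

### B. Equivalent Problem Formulation

For a random vector $v$, write $\|v\|^2=\mathrm E|v|^2$. The expectation includes any seeds. Let $\mathcal C$ be the closed convex set of random vectors satisfying (4), with no restriction on information. Define the orthogonal projection $P$ by

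$$
(Pv)_a=\mathrm E[v_a\mid w_{\Gamma_a}],
$$

and put $\mathcal U=\{u\in\mathcal C:Pu=u\}$.

Averaging an admissible input over its seeds preserves (4) and does not increase (5). Hence, by Lemma 1, $J^*=\min_{\mathcal U}J$. The minimum exists because $\mathcal U$ is nonempty, closed, bounded and convex, and $J$ is convex and continuous.

Let $\operatorname{sat}_\alpha$ denote clipping to $[-b_\alpha,b_\alpha]$. For a given $v$, put

$$
\varphi_S(c)=\sum_{\alpha\in S}\mathrm E\big[\operatorname{sat}_\alpha(cv_\alpha)^2\big].
$$

This function is continuous and nondecreasing on $[0,1]$, and it vanishes at $0$.

**Lemma 3.** The projection $\Pi$ onto $\mathcal C$ is

$$
(\Pi v)_\alpha=\operatorname{sat}_\alpha(c_S^*v_\alpha),\qquad\alpha\in S,
$$

where $c_S^*$ is the largest $c\in[0,1]$ with $\varphi_S(c)\le p_S$.

*Proof.* The groups can be treated separately. We have $c_S^*>0$, so put $\tau_S=1/c_S^*-1$. Either $\tau_S=0$ or $\varphi_S(c_S^*)=p_S$.

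The stated vector $u$ minimizes $(u_\alpha-v_\alpha)^2+\tau_Su_\alpha^2$ pointwise over $[-b_\alpha,b_\alpha]$. For every $u'\in\mathcal C$, with norms restricted to $S$, it follows that

$$
\|u-v\|^2+\tau_Sp_S\le\|u'-v\|^2+\tau_S\|u'\|^2\le\|u'-v\|^2+\tau_Sp_S .\qquad∎
$$

Under Assumptions 1 and 2, fix $\eta\in(0,1)$, depending only on $K$, with $\eta H\preceq I$. Put $L=I-\eta H$ and $\lambda=1-\eta/K$. Then $\|L\|\le\lambda<1$.

**Proposition 1.** Under Assumptions 1 and 2, the optimal input $u^*\in\mathcal U$ is unique and satisfies

$$
u^*=\Pi v^*,\qquad v^*=P(Lu^*-\eta Fw). \tag{6}
$$

*Proof.* Uniqueness follows from $H\succeq I/K$. First-order optimality says that $u^*$ is the projection of $u^*-\eta(Hu^*+Fw)$ onto $\mathcal U$.

For $u\in\mathcal U$ and any $v$,

$$
\|u-v\|^2=\|u-Pv\|^2+\|Pv-v\|^2 .
$$

By Lemma 3, $\Pi Pv\in\mathcal U$. The projection onto $\mathcal U$ is therefore $\Pi P$. ∎

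## IV. INFORMATION-CONSTRAINED OPTIMIZATION VIA MULTILEVEL DECOMPOSITION

Iterating (6) converges geometrically, but neither $\Pi$ nor $P$ can be evaluated exactly. We approximate $\Pi$ offline and $P$ online.

### A. Computation of Dual Variables

The numbers $\tau_S$ in Lemma 3 are the multipliers of the power budgets. It is convenient to estimate the factors $c_S=1/(1+\tau_S)$ instead.

**Lemma 4 (Calibration).** Suppose that the coordinates of $v$ can be sampled, that $b_\alpha\le\bar b$, and that $\zeta,\gamma\in(0,1)$. From

$$
\nu=\lceil2\bar b^4\zeta^{-4}\log(2n/\gamma)\rceil
$$

independent samples of each coordinate, one can compute factors $c_S\in[0,1]$ in $O(n\nu\log(n\nu))$ operations. With probability at least $1-\gamma$, the vector $u_\alpha=\operatorname{sat}_\alpha(c_Sv_\alpha)$ satisfies

$$
u\in\mathcal C,\qquad\|u-\Pi v\|\le\zeta\sqrt n .
$$

*Proof.* By the Dvoretzky–Kiefer–Wolfowitz inequality [20], an empirical distribution function of $\nu$ samples has uniform error greater than $t$ with probability at most $2e^{-2\nu t^2}$. Apply this to every $|v_\alpha|$ with $t=\zeta^2/(2\bar b^2)$. Since

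$$
\mathrm E\big[\operatorname{sat}_\alpha(cv_\alpha)^2\big]=\int_0^{b_\alpha^2}\Pr(c^2v_\alpha^2>s)\,ds,
$$

the empirical versions $\hat\varphi_S$ satisfy, with probability at least $1-\gamma$,

$$
\sup_c|\hat\varphi_S(c)-\varphi_S(c)|\le\Delta_S:=\zeta^2|S|/2\quad\text{for all }S .
$$

If $p_S\le\Delta_S$, take $c_S=0$. Otherwise take the largest $c_S\in[0,1]$ with $\hat\varphi_S(c_S)\le p_S-\Delta_S$. It is found by sorting, because $\hat\varphi_S$ is piecewise linear in $c^2$.

In both cases $\varphi_S(c_S)\le p_S$, so $u\in\mathcal C$ and $c_S\le c_S^*$. Moreover, either $c_S=c_S^*=1$ or $\varphi_S(c_S)\ge p_S-2\Delta_S$.

The numbers $u_\alpha$ and $(\Pi v)_\alpha$ have the same sign, and the second has the larger modulus. Therefore

$$
\sum_{\alpha\in S}\mathrm E\big[((\Pi v)_\alpha-u_\alpha)^2\big]\le\varphi_S(c_S^*)-\varphi_S(c_S)\le2\Delta_S .
$$

Summing over $S$ completes the proof. ∎

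### B. Near-Optimal Information-Constrained Control

Put $\rho=(1+\lambda)/2$ and fix an integer $M\ge40/(1-\lambda/\rho)$. For $t\ge1$ and $\delta=M^{-t}$, write

$$
L_t=I-\eta H^\delta,\qquad F_t=F^\delta .
$$

Then $\|L-L_t\|\le M^{-t}$ and $\|L_t\|\le2$.

We define randomized procedures $U_a^\ell(w)$, starting from $U_a^0=0$. A call of level $\ell\ge1$ at site $a$ forms the following arrays:

- $w^a$ agrees with $w$ on $\Gamma_a$ and is zero elsewhere.
- Each $w^{j,s}$ agrees with $w$ on $\Gamma_a$ and is drawn afresh elsewhere from the disturbance law.

It then computes

$$
V_a^\ell=-\eta(F_\ell w^a)_a+\sum_{j=1}^{\ell-1}\frac1{M^{2(\ell-j)}}\sum_{s=1}^{M^{2(\ell-j)}}\Big(L_{\ell-j}\big[U^j(w^{j,s})-U^{j-1}(w^{j,s})\big]\Big)_a \tag{7}
$$

and returns, for the coordinates $\alpha$ of site $a$,

$$
U_\alpha^\ell=\operatorname{sat}_\alpha(c_S^\ell V_\alpha^\ell),\qquad \alpha\in S. \tag{8}
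$$

Recursive calls are made only at sites needed by block row $a$ of $L_{\ell-j}$. Every call uses fresh seeds.

The factors $c_S^\ell$ are fixed offline in order of increasing $\ell$. They are obtained by applying Lemma 4 with $\zeta=M^{-\ell}$ to $V^\ell$, sampled on simulated disturbances.

**Theorem 1 (Near-optimal control in polynomial time).** Let Assumptions 1 and 2 hold and let $\varepsilon,\gamma\in(0,1/2)$. For a suitable $\ell=O(\log(1/\varepsilon))$, the controller $u_a=U_a^\ell(w)$ is admissible and has the following properties.

*i.* With probability at least $1-\gamma$ over the offline samples, it satisfies (4) exactly, and

$$
J(U^\ell)\le J^*+\varepsilon n,\qquad\|U^\ell-u^*\|^2\le\varepsilon n .
$$

*ii.* Computing $u_i(k)$ takes at most $m^2\varepsilon^{-C}$ operations and uses only disturbances within distance $C\log(1/\varepsilon)$ of $(i,k)$. The offline design takes at most

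$$
NTm^3\varepsilon^{-C}\log^2(n/\gamma)
$$

operations. Within the same bound, $J^*$ can be estimated to within $\varepsilon n$ with probability at least $1-\gamma$.

*Proof of i.* A call at $a$ reads $w$ only on $\Gamma_a$, so the controller is admissible by Lemma 1. Give each calibration failure probability $\gamma/\ell$, and fix an outcome in which all succeed. Then $U^j\in\mathcal C$ at every level.

Put $e_j=\|U^j-u^*\|$ and $\bar U^j=\mathrm E[U^j\mid w]$. By Jensen's inequality, $\|\bar U^j-u^*\|\le e_j$.

We first bound the bias of (7). Since the disturbances are independent, averaging over the entries outside $\Gamma_a$ is conditional expectation given $w_{\Gamma_a}$. Hence

$$
\mathrm E[V^\ell\mid w]=P\Big(-\eta F_\ell w+\sum_{j=1}^{\ell-1}L_{\ell-j}(\bar U^j-\bar U^{j-1})\Big).
$$

With $L$ in place of $L_{\ell-j}$, the sum telescopes to $L\bar U^{\ell-1}$. Comparison with (6) gives

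$$
\big\|\mathrm E[V^\ell\mid w]-v^*\big\|\le\lambda e_{\ell-1}+M^{-\ell}\|w\|+\sum_{j=1}^{\ell-1}M^{-(\ell-j)}(e_j+e_{j-1}). \tag{9}
$$

Next we bound the fluctuation. For fixed $a$ and $j$, the summands in (7) are independent and identically distributed given $w$. Each $w^{j,s}$ has the law of $w$, so each summand has the law of $(L_{\ell-j}[U^j-U^{j-1}])_a$. The expected conditional variances of their averages, summed over $a$, are thus at most

$$
M^{-2(\ell-j)}\big\|L_{\ell-j}[U^j-U^{j-1}]\big\|^2\le4M^{-2(\ell-j)}(e_j+e_{j-1})^2 .
$$

Only a spectral norm enters this bound, which is why it is free of the dimension. The triangle inequality now gives

$$
\big\|V^\ell-\mathrm E[V^\ell\mid w]\big\|\le2\sum_{j=1}^{\ell-1}M^{-(\ell-j)}(e_j+e_{j-1}). \tag{10}
$$

The projection $\Pi$ is nonexpansive, $u^*=\Pi v^*$, and $\|U^\ell-\Pi V^\ell\|\le M^{-\ell}\sqrt n$. Also $\|w\|\le K\sqrt n$. From (9) and (10),

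$$
e_\ell\le\lambda e_{\ell-1}+3\sum_{j=1}^{\ell-1}M^{-(\ell-j)}(e_j+e_{j-1})+2KM^{-\ell}\sqrt n . \tag{11}
$$

We claim that $e_\ell\le K\rho^\ell\sqrt n$. For $\ell=0$ this follows from $|u_\alpha^*|\le K$. Assume it below level $\ell$ and divide (11) by $K\rho^\ell\sqrt n$. Since $\rho\ge1/2$, the right side is at most

$$
\frac\lambda\rho+9\sum_{t\ge1}\Big(\frac2M\Big)^t+\frac4M\le\frac\lambda\rho+\frac{40}M\le1 .
$$

This proves the claim. Finally, (5) gives

$$
J(U^\ell)-J^*\le2\|Hu^*+Fw\|\,e_\ell+\|H\|\,e_\ell^2\le C\rho^\ell n .
$$

A level $\ell=O(\log(1/\varepsilon))$ therefore gives both bounds. ∎

*Proof of ii.* The matrices $L_t$ and $F_t$ have range $Ct$. By induction, a call of level $\ell$ and all its descendants involve only sites within distance $C\ell$ of the original site. All arrays need to be generated only on this window, which has at most $e^{C\ell}$ sites.

Let $\mathcal N_\ell$ bound the number of calls made by one call of level $\ell$, including itself. For a constant $D\ge1$ depending only on $K$, (7) gives

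$$
\mathcal N_0=1,\qquad \mathcal N_\ell\le1+\sum_{j=1}^{\ell-1}D^{\ell-j}(\mathcal N_j+\mathcal N_{j-1}).
$$

Since $1/6+2\sum_{t\ge1}6^{-t}<1$, induction yields $\mathcal N_\ell\le(6D)^\ell$. Apart from its descendants, each call takes at most $m^2e^{C\ell}$ operations. This proves the online bound.

Offline, one factors the covariances, computes the rows of $L_t$ and $F_t$, and performs $\ell$ calibrations. Each calibration uses at most $\varepsilon^{-C}\log(n/\gamma)$ calls per site. Lemmas 2 and 4 give the stated total.

The realized cost of one closed-loop simulation is at most $C(|U^\ell|^2+|w|^2)$, so its second moment is at most $Cn^2$. By the Chebyshev and Hoeffding inequalities, the median of $O(\log(1/\gamma))$ averages of $C\varepsilon^{-2}$ simulations estimates $J(U^\ell)$ to within $\varepsilon n$ with probability at least $1-\gamma$. Since $J^*\le J(U^\ell)\le J^*+\varepsilon n$, halving $\varepsilon$ and $\gamma$ finishes the proof. ∎

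**Corollary 1.** Suppose in addition that $\Sigma_i(k)\succeq I/K$ and $Q(k)\succeq I/K$ for all $i$ and $k$. Then the same complexity bounds give a feasible controller with $J\le(1+\varepsilon)J^*$, with probability at least $1-\gamma$.

*Proof.* The disturbance $w(k)$ is independent of $x(k)-w(k)$, so $J^*\ge\|w\|^2/K\ge n/K^2$. Apply Theorem 1 with accuracy $\varepsilon/K^2$. ∎

### C. Interpretation of the Controller Structure

A decision maker simulates the disturbances it has not seen. In each simulation it evaluates the decisions at nearby sites, and those evaluations simulate what is unknown at their own sites. Differences between consecutive high levels are small, so the expensive terms in (7) need few samples. Plain nested sampling, with $\varepsilon^{-2}$ samples at each of $O(\log(1/\varepsilon))$ levels, would not be polynomial.

The factors $c_S^\ell$ play the role of the offline multipliers in [1]. No coordinator is needed online. The network only forwards reconstructed disturbances over $O(\log(1/\varepsilon))$ links.

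**Remark 1.** For $N=1$, Theorem 1 covers centralized state-feedback LQG control with input saturation, for a dense stable plant of arbitrary dimension $m$.

## V. NETWORKS WITHOUT A STABILITY MARGIN

A finite-dimensional time-invariant plant with an eigenvalue outside the unit circle cannot be globally stabilized by bounded inputs [21]. The marginal case is therefore the natural one to examine next.

### A. Hardness for Integrators

**Theorem 2 (Hardness).** There is an absolute constant $K$ such that approximating $J^*$ to within $1$ is PSPACE-hard for rational instances satisfying Assumption 1. This holds when $\mathcal G$ is a rectangular grid, $m=2$, $A(k)=I$, $b_\alpha=1$ and there are no power budgets. The matrices $B(k),\Sigma_i(k),Q(k)$ vary with time and are listed explicitly.

An error of $1$ corresponds to $\varepsilon=1/n$. Without Assumption 2, there is thus no randomized algorithm polynomial in $n$ and $1/\varepsilon$, unless PSPACE = BPP.

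*Proof.* We reduce from the truth of a quantified Boolean formula in conjunctive normal form with at most three literals per clause. We may assume that each variable occurs at most three times. To arrange this, replace its occurrences by new innermost existential variables, and join these to the original variable by a cycle of implications.

*Step 1: an interactive proof with short messages.* We recall the construction of [18] over a prime field $\mathbb F_q$, chosen below. Write a negated variable as $1-x$ and a clause as $1-\prod(1-\text{literal})$. Let $f$ be the product of the clauses. For a variable $x$, the universal, existential and linearization operators map a polynomial $g$ to

$$
g|_0\,g|_1,\qquad1-(1-g|_0)(1-g|_1),\qquad(1-x)g|_0+x\,g|_1, \tag{12}
$$

where $g|_0$ and $g|_1$ are its restrictions to $x=0$ and $x=1$.

Starting from $f$, linearize every free variable, apply the innermost remaining quantifier, and repeat. No individual degree exceeds three. The final constant is the truth value $t_0$ of the formula.

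The protocol removes these operators from the outside, one per round. In round $j$, the variable of the removed operator is assigned a random challenge $r_j$. Define:

- $g_j^*$, the remaining polynomial as a function of that variable, with the other variables at their current values;
- $t_j=g_j^*(r_j)$;
- $o_j(g)$, the relevant expression (12) for a univariate $g$, with $x$ at its previous value.

After these rounds, add one round per clause, leaving the assignment unchanged. In such a round, $t_j$ is the product of the clauses that remain after one more is removed, and $g_j^*$ is the constant $t_j$. The value $o_j(g)$ is $g(0)$ times the value of the removed clause.

There are polynomially many rounds, say $R$. Each $g_j^*$ has degree at most three and depends only on $r_1,\dots,r_{j-1}$. Each $o_j$ is efficiently computable and depends on at most three of these challenges. By construction,

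$$
o_j(g_j^*)=t_{j-1},\qquad g_j^*(r_j)=t_j,\qquad t_R=1. \tag{13}
$$

Choose $\beta$ with $6R\le2^\beta<12R$ and a prime $q\in[2^\beta,2^{\beta+1}]$. Each challenge is uniform on $\{0,\dots,2^\beta-1\}$ and is encoded by $\beta$ fair bits.

*Step 2: linear equations.* For each of the $q^4$ polynomials $g$ of degree at most three, introduce a decision $y_j(g)\in[0,1]$, made before $r_j$ is drawn. For $j=0,\dots,R$ and $s\in\mathbb F_q$, require

$$
\sum_{g:\,g(r_j)=s}y_j(g)=\sum_{g:\,o_{j+1}(g)=s}y_{j+1}(g). \tag{14}
$$

The left side for $j=0$ and the right side for $j=R$ are read as $\mathbf 1\{s=1\}$. If the formula is true, the indicators of the $g_j^*$ solve (14).

Suppose that it is false, and take any decisions that do not anticipate the challenges. Let $\omega_j$ be the expected sum of the left sides over $s\ne t_j$. Let $\epsilon_j$ be the expected sum of the absolute residuals with index $j$. Then $\omega_0=1$ and $\omega_R\le\epsilon_R$.

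By (13) and (14), the expected total weight that $y_{j+1}$ places on polynomials other than $g_{j+1}^*$ is at least $\omega_j-\epsilon_j$. Each such polynomial agrees with $g_{j+1}^*$ at no more than three points. The next challenge is independent of the past, so

$$
\omega_{j+1}\ge\Big(1-\frac1{2R}\Big)\omega_j-\epsilon_j .
$$

Consequently,

$$
\sum_{j=0}^R\epsilon_j\ge\Big(1-\frac1{2R}\Big)^R\ge\frac12 . \tag{15}
$$

*Step 3: constant coefficients.* Each coefficient in (14) is a Boolean function of at most $3\beta$ bits. It is therefore a sum of polynomially many products of literals. Replace each occurrence of a product $y\,l_1\cdots l_t$ by its own variable $y'\in[0,1]$, subject to

$$
y'\le y,\qquad y'\le l_i\ \ (i\le t),\qquad y'\ge y-\sum_i(1-l_i).
$$

Turn each inequality into an equation by a slack $(t+1)y''$ with $y''\in[0,1]$. All new variables are chosen after the last bit.

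The correct product satisfies these conditions. Conversely, for Boolean $l_i$, the error $|y'-y\,l_1\cdots l_t|$ is at most the sum of their absolute residuals. Thus the lower bound (15) also holds for the total residual of the new system.

Draw one further independent sign $\sigma$ at the start. Replace each bit or decision $\xi$ by $\sigma(2\xi-1)$, and multiply each equation by $\sigma$. The equations become homogeneous in the new variables and $\sigma$.

After rescaling, we have a rational $h'\times h$ matrix $W$ of polynomial size whose rows have $\ell_1$-norm at most one. The coordinates of $v\in[-1,1]^h$ are ordered in time. Those in a set $\mathcal S$ are independent fair signs, and the others are decisions. For a computable $\kappa\in(0,1)$ with $1/\kappa$ polynomially bounded:

- If the formula is true, some nonanticipative decisions give $Wv=0$ always.
- If it is false, all nonanticipative decisions give $\mathrm E\|Wv\|_1\ge\kappa$.

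*Step 4: the network.* Take the grid with nodes $(e,\alpha)$, where $0\le e\le h'$ and $1\le\alpha\le h$. Each node has two integrators $X_{e\alpha},Y_{e\alpha}$, initially zero.

For $\alpha\in\mathcal S$, the state $Y_{0\alpha}$ receives a standard Gaussian disturbance $w_\alpha$ at time $\alpha$. There is no other noise. The input gain of $X_{0\alpha}$ is one at time $\alpha$. Both input gains of each node with $e\ge1$ are one at time $k_0=2h+h'$. All other input gains are zero.

When node $(0,\alpha)$ acts, it knows exactly the disturbances with index at most $\alpha$. The other nodes know all disturbances when they act.

For $e\ge1$, define the local residuals

$$
X_{e\alpha}-X_{e-1,\alpha},\qquad Y_{e\alpha}-Y_{e,\alpha-1}-W_{e\alpha}X_{e\alpha},\qquad Y_{eh}, \tag{16}
$$

with $Y_{e0}=0$. Put $\Delta=\kappa^2/(36N^3)$ and $\Lambda=\lceil h/\Delta\rceil$, and let

$$
\Phi=\sum_{\alpha\in\mathcal S}(\Lambda Y_{0\alpha}-X_{0\alpha})^2+\sum(\text{residual})^2 .
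$$

Charge $|u(k)|^2$ at every step. Charge $\Lambda^{-2}\Phi$ at the $T'$ times $k_0+1,\dots,T$, during which the state is constant. Assumption 1 then holds with an absolute constant.

Let $\chi=\mathrm E[(\Lambda|w_\alpha|-1)_+^2]$ and $\mathcal E=\mathrm E\Phi-|\mathcal S|\chi$, with $\Phi$ evaluated at the final state.

If the formula is true, take the solution $v$ whose signs are $\operatorname{sign}w_\alpha$. Set $X_{e\alpha}=v_\alpha$. For $e\ge1$, let $Y_{e\alpha}$ be the partial sums of row $e$ of $Wv$, which lie in $[-1,1]$. All residuals vanish, and

$$
\mathcal E\le h\Pr(|w_\alpha|<1/\Lambda)\le h/\Lambda\le\Delta .
$$

Now let the formula be false, and take any feasible controller. Write $\operatorname{sat}$ for clipping to $[-1,1]$. For $|X|\le1$,

$$
(\Lambda w-X)^2\ge(\Lambda|w|-1)_+^2+(X-\operatorname{sat}(\Lambda w))^2 .
$$

Hence $\mathcal E$ bounds the expected sum of squares of at most $3N$ quantities: the residuals (16) and the differences $X_{0\alpha}-\operatorname{sat}(\Lambda w_\alpha)$ for $\alpha\in\mathcal S$.

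Put $v_\alpha=\operatorname{sign}w_\alpha$ on $\mathcal S$ and $v_\alpha=X_{0\alpha}$ elsewhere. These decisions are nonanticipative. By telescoping (16), each $|(Wv)_e|$ is at most the sum of the absolute values of the quantities just listed, plus

$$
\sum_{\alpha\in\mathcal S}|\operatorname{sat}(\Lambda w_\alpha)-\operatorname{sign}w_\alpha| .
$$

The last sum has expectation at most $h/\Lambda\le\kappa/(2N)$. By Cauchy–Schwarz,

$$
\kappa\le N\sqrt{3N\mathcal E}+\kappa/2,
$$

and so $\mathcal E\ge3\Delta$.

Choose $T'=\lceil4N\Lambda^2/\Delta\rceil$ and put $\Theta=T'\Lambda^{-2}$. The controller in the true case spends at most $2N$ on inputs. Therefore

$$
\begin{aligned}
J^*&\le\Theta|\mathcal S|\chi+\Theta\Delta+2N&&\text{if the formula is true},\\
J^*&\ge\Theta|\mathcal S|\chi+3\Theta\Delta&&\text{if it is false}.
\end{aligned}
$$

The gap is at least $6N$. All sizes are polynomial, and the one-dimensional Gaussian integral $\chi$ can be computed to the required accuracy in polynomial time. An estimate of $J^*$ to within $1$ thus decides the formula. ∎

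### B. Approximation of the Cost Reduction

The hard instances require accuracy that is small compared with $J_0-J^*$. A fixed fraction of this reduction can be obtained without stability or bounded degree.

**Theorem 3 (General networks).** Let $\mathcal G$ be arbitrary. In place of Assumptions 1 and 2, suppose that $\|H\|$, $\|F\|$, $\|\Sigma_i(k)\|$ and $b_\alpha$ are at most $n^K$. For $\varepsilon\in(0,1/2)$, put

$$
D=\lceil C\varepsilon^{-1}\log(n/\varepsilon)\rceil .
$$

A randomized algorithm using $n^{CD}$ operations returns, with probability at least $0.99$, a controller $u\in\mathcal U$ with

$$
J(u)\le J^*+\varepsilon(J_0-J^*)+\varepsilon .
$$

Each input is a saturated polynomial of degree at most $D$ in the disturbances of its cone.

*Proof.* Write each $w_i(k)$ as an injective linear image of a standard Gaussian vector, and collect these vectors in $g$. With $g'$ an independent copy, define the Ornstein–Uhlenbeck operator

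$$
(\mathcal Tu)(g)=\mathrm E_{g'}\Big[u\big((1-\varepsilon)g+\sqrt{1-(1-\varepsilon)^2}\,g'\big)\Big].
$$

It multiplies Hermite polynomials of degree $t$ by $(1-\varepsilon)^t$. It preserves dependence on a cone and amplitude bounds, and it does not increase second moments. Hence $\mathcal T\mathcal U\subset\mathcal U$.

Take an optimal $u^*$. Replacing it by $(u^*(g)-u^*(-g))/2$, we may assume that it has mean zero. Then $\mathcal T$ multiplies the linear term of (5) by $1-\varepsilon$ and the quadratic term by at most $(1-\varepsilon)^2$. It follows that

$$
J(\mathcal Tu^*)\le J^*+\varepsilon(J_0-J^*).
$$

Put $\mu=\varepsilon/(2n^{2K+1})$, so that $\mu\|u\|^2\le\varepsilon/2$ on $\mathcal U$. Let $\hat u$ minimize $J(\mathcal Tu)+\mu\|u\|^2$ over $\mathcal U$. Then

$$
J(\mathcal T\hat u)\le J^*+\varepsilon(J_0-J^*)+\varepsilon/2 . \tag{17}
$$

The cost is $n^C$-Lipschitz on $\mathcal C$. It therefore suffices to find an element of $\mathcal U$ within $(\varepsilon/n)^C$ of $\mathcal T\hat u$.

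As in Proposition 1, $\hat u$ is the fixed point on $\mathcal U$ of

$$
u\mapsto\Pi\Big((1-\eta'\mu)u-\eta'P\big(H\mathcal T^2u+(1-\varepsilon)Fw\big)\Big),\qquad\eta'=\frac1{n^K+\mu}. \tag{18}
$$

The operator $H\mathcal T^2$ is self-adjoint with spectrum in $[0,n^K]$, so (18) contracts by the factor $1-\eta'\mu$. Start at zero and perform $t$ steps, each with error at most $\zeta$. The resulting distance to $\hat u$ is at most

$$
(1-\eta'\mu)^tn^{K+1/2}+\zeta/(\eta'\mu).
$$

Thus $t$ and $1/\zeta$ may be taken at most $(n/\varepsilon)^C$.

To perform a step, truncate the Hermite expansion of $\mathcal T^2u$ at degree $D$. The error is at most $e^{-\varepsilon D}\|u\|$, which is small enough by the choice of $D$.

At most $n(n+1)^D$ coefficients remain. In the orthonormal Hermite basis, each is the expectation of a variable with second moment at most $n^{2K}$. With $\nu$ samples, the expected total squared estimation error is at most $n^{2K+1}(n+1)^D/\nu$. By Markov's inequality, $\nu=n^{CD}$ suffices for all steps together.

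The projection $P$ deletes the Hermite terms involving variables outside the cone. Lemma 4 then implements $\Pi$, with output in $\mathcal U$. Each coordinate of the new iterate is the saturation of a multiple of the same old coordinate plus an explicit polynomial. Evaluation time therefore grows only linearly with the number of steps.

Finally, estimate the degree-$D$ truncation of $\mathcal Tu$ for the last iterate $u$, and apply $P$ and Lemma 4 once more. Both $P$ and $\Pi$ are nonexpansive and fix $\mathcal T\hat u$. The result is a feasible saturated polynomial within the required distance of $\mathcal T\hat u$, and (17) completes the proof. ∎

## VI. CONCLUSIONS

Hard amplitude limits can be added to the delayed-information LQG problem with input power budgets without an exponential cost in dimension, network size or horizon. Under Assumptions 1 and 2, a local controller approaches the optimum over all policies with work polynomial in the inverse accuracy. Without the stability margin the same task is PSPACE-hard, while a quasi-polynomial guarantee on the cost reduction survives under polynomial bounds on gains and data.

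The exponent in Theorem 1 depends on $K$ and has not been optimized, so the result is a complexity bound rather than a claim of practical speed. Power constraints involving the state, overlapping budgets and noisy measurements are not covered.
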